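\documentclass[leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large Sharp minimax bounds for estimating a tail index from counts of constant periods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index $\beta\in(0,1)$ of a subdiffusion can be estimated by counting the constant periods in $n$ independent paths on $[0,T]$. We determine how accurate any such estimator can be when the L\'evy density of the underlying subordinator is only known to be comparable to a stable one, with relative deviation $O(y^{-\rho})$ at large jump sizes $y$. Suppose that $n=T^{2a+o(1)}$, where $0<a<\rho$ and $a+\beta$ is not an integer, and let $J=\lfloor a+\beta\rfloor$. The local asymptotic minimax quadratic risk is $V_J/(n\log^2T)$ if the scale is known and $V_J^*/n$ if it is not. We identify both constants and prove that they grow like $J^{1-\beta}$ and $J^{(1-\beta)(2+\beta)/\beta}$, respectively. For a fixed horizon $T>1$, no estimator based on the counts is locally uniformly $\sqrt n$-consistent.
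\end{abstract}

\section{Introduction}

A particle in a crowded medium and the price of a rarely traded asset both spend much of their time at rest. Such behavior is commonly modeled by running a diffusion on a clock given by the inverse of a subordinator; see \cite{MS}. The jumps of the subordinator become constant periods of the observed path. Their lengths have a power law tail, whose index $\beta\in(0,1)$ is the main parameter of the model.

When the lengths are recorded, the limits of tail index estimation are well understood. Hall and Welsh \cite{HW} found the optimal rates over classes of distributions that approach a power law at a polynomial speed, and finer lower bounds were given in \cite{BBW,Drees,Novak}. Other methods use a single number from each path. For example, Cahoy \cite{Cahoy} estimated $\beta$ from logarithmic moments of the inverse stable subordinator at a fixed time. Kerger and Kobayashi \cite{KK} applied the method of moments to the number of constant periods in each of $n$ paths on $[0,T]$. For a stable subordinator, their Theorem 4(c) gives a bound on the asymptotic variance which, for large $T$, is equivalent to
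\begin{equation}\label{KKbound}
\frac{2}{\Gamma(2\beta+1)}\cdot\frac1{n\log^2T}.
\end{equation}
In their Remark 6 they point out that the method also applies to subordinators that merely have a power law tail.

This paper asks how much of the accuracy \eqref{KKbound} any estimator based on the counts can retain in that wider setting. We work in a class of Hall--Welsh type with second-order exponent $\rho$, defined in Section \ref{sec2}. Let $n=T^{2a+o(1)}$ with $0<a<\rho$ and $a+\beta\notin\mathbb N$. The best constant in place of $2/\Gamma(2\beta+1)$, for quadratic risk in the local minimax sense, turns out to be a step function $V_{\lfloor a+\beta\rfloor}$ of $a$; see Theorems \ref{lower} and \ref{upper}. The steps are unbounded, with
\[
V_J\asymp (J+1)^{1-\beta}.
\]
If the scale of the subordinator is also unknown, the factor $\log^2T$ is lost and the constants are $V_J^*\asymp(J+1)^{(1-\beta)(2+\beta)/\beta}$; see Theorem \ref{growth}. The lower bounds need very little misspecification: they use L\'evy densities that are exactly stable outside $[1/2,1]$ and within a factor $1+o(1)$ of stable inside. If $T>1$ is fixed, or if $a>\rho$, no finite constant can replace the one in \eqref{KKbound}; see Corollary \ref{infinite}.

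The bounds in \cite{BBW,Drees,HW,Novak} concern the lengths and do not measure what is lost by counting, and we know of no earlier minimax bound for the counts in this class. Projection of scores and one-step estimation are classical tools; see \cite{vdV}. Two related phenomena are known in other models. For L\'evy processes observed at high frequency, only the leading terms of an expansion of the L\'evy measure are statistically visible \cite{AJ,Mies}. In long memory estimation, fitting more Taylor coefficients of a nuisance function inflates the variance \cite{AS}. The main step here is to show that, for counts, orthogonality to $J$ nuisance scores means that a holomorphic function on a half-plane has a zero of order $J$. The maximum principle then gives the lower bounds on $V_J$ and $V_J^*$, and powers of a Blaschke factor show that they are sharp.

\section{Subordinators with power law tails and their inverses}\label{sec2}

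Let $\pi_\alpha(y)=\alpha y^{-1-\alpha}/\Gamma(1-\alpha)$ be the L\'evy density corresponding to the Laplace exponent $s^\alpha$. Fix $\delta>0$, $\rho>0$, $L>1$ and a compact interval $B\subset(0,1)$. Let $\Theta^*$ consist of the triples $\theta=(\alpha,c,h)$, where $\alpha\in B$, $c\in[1/L,L]$, and $h$ is measurable with
\[
1/L\le h(y)\le L,\qquad |h(y)-1|\le Ly^{-\rho},\qquad y>0.
\]
Under $\Prob_\theta$, let $(D_t)$ be the subordinator with Laplace exponent
\[
\psi_\theta(s)=c\int_0^\infty(1-e^{-sy})h(y)\pi_\alpha(y)\dd y,
\]
and let $E_t=\inf\{u>0:D_u>t\}$. Let $\Theta\subset\Theta^*$ be the subclass with known scale $c=1$. Its members satisfy $\psi_\theta(s)\sim s^\alpha$ as $s\downarrow0$, the condition used in \cite{KK}. As in that paper, the data are independent copies $K_1,\dots,K_n$ of
\[
K=\max\{k\ge0:D_{k\delta}\le T\}=\lfloor E_T/\delta\rfloor\quad\text{a.s.},
\]
which is one less than the number of constant periods of the discretized clock.

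Fix $\beta$ in the interior of $B$, and let $T=T_n>1$. The \textit{local asymptotic risk} of a sequence of estimators $\hat\beta=\hat\beta_n(K_1,\dots,K_n)$ is
\[
\mathcal R(\hat\beta)=\lim_{\Lambda\to\infty}\ \lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta,\,|\alpha-\beta|\le r}
\E_\theta\bigl[\Lambda\wedge n(\log T)^2(\hat\beta-\alpha)^2\bigr].
\]
Define $\mathcal R^*(\hat\beta)$ in the same way, with $\Theta^*$ in place of $\Theta$ and without the factor $(\log T)^2$. Lower bounds on these risks also apply to the untruncated mean squared error. The letter $C$ denotes a positive constant that may change from line to line.

For any $\tau>0$, the variable $E_T/\tau$ is the first passage time above $1$ of the subordinator with exponent $\Psi(s)=\tau\psi_\theta(s/T)$. Since $\re\psi_\theta(s)\ge(c/L)\re s^\alpha$ for $\re s>0$, Laplace inversion gives the absolutely convergent integral
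\begin{equation}\label{inversion}
\Prob_\theta(E_T/\tau\ge u)=\frac1{2\pi i}\int_{\re s=\sigma}e^{s-u\Psi(s)}\frac{\dd s}{s},\qquad u,\sigma>0.
\end{equation}
Put $\tau_\theta=T^\alpha/c$. If $T\to\infty$ and $\theta\in\Theta^*$ varies so that $\alpha\to\beta$, then $\tau_\theta\psi_\theta(s/T)\to s^\beta$ by dominated convergence. Hence $\delta K/\tau_\theta$ converges in law to the inverse $\beta$-stable subordinator at time $1$. The same holds for any other limit of $\alpha$ in $B$.

The density of this limit is the $M$-Wright function $M=M_\beta$. It is entire, it is positive on $[0,\infty)$, and
\begin{equation}\label{moments}
\int_0^\infty u^pM(u)\dd u=\frac{\Gamma(1+p)}{\Gamma(1+\beta p)},\qquad\re p>-1.
\end{equation}
Write $\gamma=1-\beta$, $\kappa=\beta/\gamma$ and $b=\gamma\beta^\kappa$. By Wright's theorem \cite{Wright}, $M(z)\sim C_\beta z^{(\beta-1/2)/\gamma}\exp(-bz^{1/\gamma})$ as $|z|\to\infty$, uniformly in a sector $|\arg z|\le\vartheta_0$ with $\vartheta_0>\pi\gamma/2$. Together with Cauchy's estimate on discs of radius $|z|^{-\kappa}$, this gives
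\begin{equation}\label{wright}
|M(z)|+|M'(z)|\le C(1+|z|)^{C}e^{-b\re z^{1/\gamma}},\qquad
\frac1{M(u)}\le C(1+u)^{C}e^{bu^{1/\gamma}}
\end{equation}
for $|\arg z|\le\pi\gamma/2$ and $u\ge0$.

Let $H=L^2((0,\infty),M(u)\dd u)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $F$ holomorphic and polynomially bounded on $\re s\ge1$, define
\[
\ell[F](u)=\frac1{M(u)}\,\frac{\partial}{\partial u}\left(\frac u{2\pi i}\int_{\re s=1}e^{s-us^\beta}F(s)\frac{\dd s}s\right).
\]
In view of \eqref{inversion}, this is the score for a perturbation of $s^\beta$ in the direction $F$. Set
\[
\ell_*=\ell[s^\beta\log s],\qquad \ell_0=\ell[s^\beta]=(uM)'/M,\qquad \ell_j=\ell[s^j]\quad(j\ge1).
\]

All these scores come from one family of functions. The stable subordinator has density $p_u(x)=\beta ux^{-1-\beta}M(ux^{-\beta})$ at time $u$. Put
\[
A(z)=\beta\,(z^2M(z))',\qquad q_x(u)=\frac{\partial_u(up_u(x))}{M(u)}=\frac{A(ux^{-\beta})}{xM(u)}.
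\]
The Laplace transforms of $p_u$ and $y^{-\lambda}/\Gamma(1-\lambda)$ are $e^{-us^\beta}$ and $s^{\lambda-1}$. Hence, for $j\ge1$ and $\lambda,y\in(0,1)$,
\begin{equation}\label{scores}
\ell_j=\partial_x^{j-1}q_x\big|_{x=1},\qquad
\ell[s^\lambda]=\int_0^1\frac{(1-x)^{-\lambda}}{\Gamma(1-\lambda)}\,q_x\dd x,\qquad
\ell[1-e^{-sy}]=\int_{1-y}^1q_x\dd x,
\end{equation}
and $\ell_*$ is the derivative of $\ell[s^\lambda]$ at $\lambda=\beta$. Integration by parts and \eqref{moments} give the Mellin transform
\begin{equation}\label{mellin}
\widehat A(p)=\int_0^\infty z^{p-1}A(z)\dd z=\beta(1-p)\frac{\Gamma(1+p)}{\Gamma(1+\beta p)},\qquad \re p>0.
\end{equation}

\begin{proposition}\label{analytic}
\emph{(a)} The map $\zeta\mapsto w_\zeta:=A(\zeta^\gamma\,\cdot)/M$ is holomorphic from $\{\re\zeta>1/2\}$ to the complexification of $H$. For some integer $m=m(\beta)\ge1$,
\begin{equation}\label{wbound}
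\|w_\zeta\|\le C|\zeta|^{-\gamma/2}\left(\frac{|\zeta|}{2\re\zeta-1}\right)^m .
\end{equation}
\emph{(b)} The functions $\ell_*,\ell_0,\ell_1,\ldots$ belong to $H$, have mean zero under $M$, and are linearly independent.
\end{proposition}

\begin{proof}
(a) By \eqref{wright} and $|\zeta|>1/2$,
\[
|w_\zeta(u)|^2M(u)\le C(1+|\zeta|^\gamma u)^C\exp\bigl(-b(2\re\zeta-1)u^{1/\gamma}\bigr).
\]
Integrate in the variable $(2\re\zeta-1)^\gamma u$ and use $|\zeta|/(2\re\zeta-1)\ge1/2$ to get \eqref{wbound}. Holomorphy follows from pointwise holomorphy and this locally uniform bound.

(b) We have $q_x=w_{x^{-\kappa}}/x$. Thus $x\mapsto q_x$ is real analytic in $H$ on a neighborhood of $(0,1]$, and $\|q_x\|\le Cx^{\beta/2-1}$ on $(0,1]$. So \eqref{scores} and the formula for $\ell_*$ hold in $H$. For $p\ge1$ we have $\langle u^{p-1},q_x\rangle=\widehat A(p)x^{\beta p-1}$, and taking $p=1$ shows that the means vanish. As $p\to\infty$, the inner products of $u^{p-1}/\widehat A(p)$ with $\ell_0$, $\ell_*$ and $\ell_j$ are asymptotic to $(\beta p)^{\beta-1}$, $(\beta p)^{\beta-1}\log p$ and $(\beta p)^{j-1}$, respectively. These orders are distinct, which proves independence.
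\end{proof}

For $J\ge0$, we can now define the finite positive constants
\[
V_J=\operatorname{dist}_H\bigl(\ell_0,\operatorname{span}\{\ell_1,\dots,\ell_J\}\bigr)^{-2},\qquad
V_J^*=\operatorname{dist}_H\bigl(\ell_*,\operatorname{span}\{\ell_0,\ell_1,\dots,\ell_J\}\bigr)^{-2}.
\]

\section{Derivation of a Lower Bound and its Properties}\label{sec3}

We first show that the scores $\ell_1,\dots,\ell_J$ can be produced by changing the small jumps only. Fix $J\ge0$, and choose polynomials $\omega_1,\dots,\omega_J$ on $[1/2,1]$, extended by zero, such that
\[
\int y^i\omega_j(y)\dd y=(-1)^{j+1}j!\,\mathbf 1_{\{i=j\}},\qquad 1\le i,j\le J.
\]
Given $\eps,\eta>0$ and a real vector $z=(z_*,z_0,z_1,\dots,z_J)$, put $\alpha=\beta+\eps z_*$ and
\begin{equation}\label{perturb}
R(s)=\sum_{j=1}^Jz_j\eta^{-j}\int(1-e^{-s\eta y})\omega_j(y)\dd y,\qquad \Psi(s)=e^{\eps z_0}s^\alpha+\eps R(s).
\end{equation}

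\begin{proposition}\label{dqm}
Let $\eps\to0$ along a sequence. Let $z$ and $\eta$ vary so that $z$ is bounded, $\eta\le\beta/(4J+8)$ and $\eps\eta^{\beta-J}\to0$.
\begin{enumerate}
\item[\emph{(a)}] Eventually $\Psi$ is a Laplace exponent with L\'evy density $e^{\eps z_0}\bar h\pi_\alpha$, where $\bar h=1$ outside $[\eta/2,\eta]$ and $\sup|\bar h-1|=O(\eps\eta^{\beta-J})$.
\item[\emph{(b)}] $\|\ell[R]-\sum_{j=1}^Jz_j\ell_j\|\le C\eta$, where $C$ does not depend on $\eta$.
\item[\emph{(c)}] Let $f$ be the density of the first passage time above $1$ for the exponent $\Psi$. If $z_*\ell_*+z_0\ell_0+\ell[R]\to\ell$ in $H$, then $\eps^{-1}(\sqrt f-\sqrt M)\to\frac12\ell\sqrt M$ in $L^2(\mathrm du)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $J=0$ we have $R=0$. For $J\ge1$, the assumptions imply $\eps\log\eta\to0$, so $\eta^\alpha\sim\eta^\beta$. The term $\eps R$ adds $\eps\sum_jz_j\eta^{-j-1}\omega_j(y/\eta)$ to the L\'evy density, while $\pi_\alpha\asymp\eta^{-1-\beta}$ on $[\eta/2,\eta]$.

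(b) Taylor's formula in $H$ gives $\int_{1-v}^1q_x\dd x=\sum_{i=1}^J(-1)^{i+1}v^i\ell_i/i!+O(v^{J+1})$ for $0\le v\le1/2$. Now use \eqref{scores} and the moments of $\omega_j$.

(c) To get estimates that are uniform near $u=0$, we bend the line in \eqref{inversion} into
\[
\mathcal C=\{\sigma+it-(2J+4)\log(1+|t|/\sigma):t\in\mathbb R\}.
\]
Let $G$ be the closed region between $\mathcal C$ and $\re s=\sigma$. Fix $\sigma\ge1$ so large that $|s|\ge1$ and $|\arg s|\le\vartheta$ on $G$, for some $\vartheta<\min(\pi,\pi/(2\beta))$. For $s\in G$ and $0\le y\le1$,
\[
|e^{-s\eta y}|\le(2|s|)^{(2J+4)\eta}\le C\max(1,\eta|s|)^{\beta/2}.
\]
This yields two bounds on $G$:
\begin{gather*}
\eps|R(s)|\le C\eps\eta^{-J}\min(1,\eta|s|)\max(1,\eta|s|)^{\beta/2}\le C\eps\eta^{\alpha-J}|s|^\alpha=o(1)|s|^\alpha,\\
|R(s)|\le C|s|^{J+1}.
\end{gather*}
The second uses Taylor's formula and the vanishing of the moments of $\omega_j$ of orders $1,\dots,j-1$. By the first, $\re\Psi(s)\ge|s|^\alpha/C$ and $|\Psi(s)|\le C|s|$ on $G$. We may therefore move the contour and differentiate:
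\[
f(u)=\frac1{2\pi i}\int_{\mathcal C}e^s\,\Psi(s)e^{-u\Psi(s)}\frac{\dd s}s .
\]

Let $F=z_*s^\beta\log s+z_0s^\beta+R$. On $\mathcal C$ we have
\[
\Psi-s^\beta=\eps F+O(\eps^2|s|),\qquad|\Psi-s^\beta|\le C\eps|s|^{J+1},\qquad|e^s|\le C|s|^{-2J-4}.
\]
On the segment from $s^\beta$ to $\Psi(s)$, the first two derivatives of $\lambda\mapsto\lambda e^{-u\lambda}$ are bounded by $C|s|e^{-u/C}$. Taylor's formula under the integral gives
\[
f=M(1+\eps\ell[F])+r_\eps,\qquad |r_\eps(u)|\le C\eps^2e^{-u/C}\quad(u>0).
\]
Hence $|\sqrt f-\sqrt M|\le\eps|\ell[F]|\sqrt M+|r_\eps|^{1/2}$. The square of $\eps^{-1}(\sqrt f-\sqrt M)$ is thus dominated by $2\ell[F]^2M+Ce^{-u/C}$, which converges in $L^1$. Along any subsequence on which $\ell[F]\to\ell$ a.e., we also have $\eps^{-1}(\sqrt f-\sqrt M)\to\frac12\ell\sqrt M$ a.e. The generalized dominated convergence theorem completes the proof.
\end{proof}

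We use the H\'ajek--Le Cam local asymptotic minimax theorem in the following form; see Lemma 3.10.11 and Theorem 3.11.5 of \cite{VW}. Suppose that densities $f_{n,t}$ satisfy $\sqrt n(\sqrt{f_{n,t}}-\sqrt M)\to\frac12t\ell\sqrt M$ in $L^2$ for each $t\in\mathbb R$. Then any statistics $Y_n$ of $n$ independent observations from $f_{n,t}$ satisfy
\begin{equation}\label{LAM}
\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}\E_{n,t}[\Lambda\wedge(Y_n-t)^2]\ge\E[\Lambda\wedge Z^2/\|\ell\|^2],
\end{equation}
where $Z$ is standard normal. The right side is $\Lambda$ if $\ell=0$.

\begin{theorem}\label{lower}
Let $J\ge0$, $T\to\infty$ and $T^{J-\beta}=o(\sqrt n)$.
\begin{enumerate}
\item[\emph{(a)}] Every sequence of estimators satisfies $\mathcal R(\hat\beta)\ge V_J$.
\item[\emph{(b)}] If also $\log T=o(\sqrt n)$, every sequence of estimators satisfies $\mathcal R^*(\hat\beta)\ge V_J^*$.
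\end{enumerate}
Both bounds remain true if the class is restricted by requiring $h=1$ outside $[1/2,1]$, and if the values of $E_T$ are observed in place of the counts.
\end{theorem}

\begin{proof}
Take $\eps=n^{-1/2}$ in \eqref{perturb}. By Proposition \ref{dqm}(a), $T^{-\beta}\Psi(Ts)=\psi_\theta(s)$, where
\begin{equation}\label{unscale}
\alpha=\beta+\eps z_*,\qquad c=e^{\eps z_0}T^{\eps z_*},\qquad h(y)=\bar h(y/T).
\end{equation}
Under $\Prob_\theta$, the variable $E_T/T^\beta$ has density $f$, and $K$ is a function of it. Choose $\eta=1/T$. Then $\eps\eta^{\beta-J}\to0$, so $h\to1$ uniformly, and $h=1$ outside $[1/2,1]$.

(a) Let $\sum_{j=1}^Jd_j\ell_j$ be the projection of $\ell_0$ on $\operatorname{span}\{\ell_1,\dots,\ell_J\}$. For $t\in\mathbb R$, set
\begin{equation}\label{choice}
z_*=t/\log T,\qquad z_0=-t,\qquad z_j=td_j\quad(1\le j\le J).
\end{equation}
Then $c=1$, and $\theta\in\Theta$ for large $n$. By Proposition \ref{dqm}(b) and (c), we can apply \eqref{LAM} with $\ell=-\ell_0+\sum_jd_j\ell_j$, for which $\|\ell\|^{-2}=V_J$. Take $Y_n=\sqrt n\log T\,(\hat\beta-\beta)$, so that $Y_n-t=\sqrt n\log T\,(\hat\beta-\alpha)$, and let $\Lambda\to\infty$.

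(b) Let $\sum_{j=0}^Jd_j\ell_j$ be the projection of $\ell_*$ on $\operatorname{span}\{\ell_0,\dots,\ell_J\}$. Take $z_*=t$ and $z_j=-td_j$ for $0\le j\le J$. Now $c\to1$, so $\theta\in\Theta^*$ for large $n$. Apply \eqref{LAM} to $Y_n=\sqrt n(\hat\beta-\beta)$.
\end{proof}

The next theorem determines the size of these lower bounds.

\begin{theorem}\label{growth}
For all $J\ge0$, with comparison constants depending only on $\beta$,
\[
V_J\asymp(J+1)^{1-\beta},\qquad V_J^*\asymp(J+1)^{(1-\beta)(2+\beta)/\beta}.
\]
\end{theorem}

\begin{proof}
The two exponents are $\gamma$ and $\gamma+2/\kappa$. By Proposition \ref{analytic}(b), it suffices to treat large $J$. With a real $\varphi\in H$, associate the holomorphic function
\[
W(\zeta)=\int_0^\infty\varphi(u)A(\zeta^\gamma u)\dd u,\qquad\re\zeta>1/2.
\]
Since $\langle\varphi,q_x\rangle=W(x^{-\kappa})/x$, the function $\varphi$ is orthogonal to $\ell_1,\dots,\ell_J$ if and only if $W$ has a zero of order at least $J$ at $1$. For $i=0,1$, put
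\[
S_i(W)=\int_0^1W(x^{-\kappa})(1-x)^{-\beta}\Bigl(\log\frac1{1-x}\Bigr)^i\frac{\dd x}x .
\]
By \eqref{scores}, $S_0(W)=\Gamma(\gamma)\langle\varphi,\ell_0\rangle$. If this vanishes, then $S_1(W)=\Gamma(\gamma)\langle\varphi,\ell_*\rangle$. Therefore
\begin{equation}\label{dual}
\frac{\Gamma(\gamma)}{\sqrt{V_J}}=\sup\frac{|S_0(W)|}{\|\varphi\|},\qquad
\frac{\Gamma(\gamma)}{\sqrt{V_J^*}}=\sup_{S_0(W)=0}\frac{|S_1(W)|}{\|\varphi\|},
\end{equation}
where both suprema are over the $\varphi\ne0$ for which $W$ has such a zero. The substitution $x^{-\kappa}=J\xi$ gives
\begin{equation}\label{rescaled}
S_i(W)=\frac{J^{-i/\kappa}}\kappa\int_{1/J}^\infty W(J\xi)\,\chi_i(J\xi)\,\xi^{-i/\kappa}\frac{\dd\xi}\xi,
\end{equation}
where $\chi_i(x^{-\kappa})=(1-x)^{-\beta}\bigl(-x^{-1}\log(1-x)\bigr)^i$. We have $\chi_i(\zeta)\to1$ as $\zeta\to\infty$, and $\chi_i(\zeta)\le C(1-1/\zeta)^{-1}$ for $\zeta>1$. Thus
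\begin{equation}\label{dominate}
\Bigl(1-\frac1{J\xi}\Bigr)^J\chi_i(J\xi)\le Ce^{-1/(2\xi)},\qquad J\ge2,\quad\xi>1/J.
\end{equation}

\textit{Lower bounds.} Let $\|\varphi\|=1$, and suppose that $W$ has a zero of order at least $J$ at $1$. The map $v=1-1/\zeta$ takes $\re\zeta>1/2$ onto the unit disc, and
\[
\frac{|\zeta|}{2\re\zeta-1}=\frac{|1-v|}{1-|v|^2}.
\]
With $m$ as in \eqref{wbound}, the function
\[
\Phi(v)=\frac{\zeta^{\gamma/2}W(\zeta)}{v^J\,(1+J(1-v))^m}
\]
is holomorphic in the disc. On the circle $|v|=1-1/J$, we have $|v|^{-J}\le4$ and
\[
\frac{|1-v|}{1-|v|^2}\le J|1-v|\le|1+J(1-v)|.
\]
By \eqref{wbound}, $|\Phi|\le C$ on this circle, with $C$ independent of $J$. The maximum principle gives the same bound inside the circle. For real $v\in[1-1/J,1)$, the bound follows directly from \eqref{wbound}. Hence
\[
|W(\zeta)|\le C\zeta^{-\gamma/2}(1+J/\zeta)^m(1-1/\zeta)^J,\qquad\zeta\ge1.
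\]
By \eqref{rescaled} and \eqref{dominate},
\[
|S_i(W)|\le CJ^{-\gamma/2-i/\kappa}\int_0^\infty\xi^{-\gamma/2-i/\kappa}(1+1/\xi)^me^{-1/(2\xi)}\frac{\dd\xi}\xi .
\]
The integral is finite, so \eqref{dual} gives $V_J\ge J^\gamma/C$ and $V_J^*\ge J^{\gamma+2/\kappa}/C$.

\textit{Upper bounds.} For $k=1,2$, let
\[
W_k(\zeta)=\Bigl(\frac{\zeta-1}{\zeta+1}\Bigr)^J\Bigl(1+\frac\zeta J\Bigr)^{-k}.
\]
We claim that $W_k$ is associated with a real $\varphi_k$ such that $\|\varphi_k\|^2\le CJ^\gamma$. The function $U(w)=W_k(w^{1/\gamma})$ is holomorphic in the sector $|\arg w|<\pi\gamma/2$, is continuous on its closure, and satisfies $|U(w)|\le\min(1,J|w|^{-1/\gamma})$ there. Rotate the integral defining its Mellin transform $\widehat U$ to either boundary ray. Plancherel's theorem then gives
\[
\int_{\mathbb R}|\widehat U(\tfrac12+it)|^2e^{\pi\gamma|t|}\dd t\le C\int_0^\infty\min(1,J^2r^{-2/\gamma})\dd r\le CJ^\gamma .
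\]
By \eqref{mellin} and Stirling's formula, $|\widehat A(\frac12+it)|\asymp(1+|t|)^{1+\gamma/2}e^{-\pi\gamma|t|/2}$ on $\mathbb R$. So the relation
\[
\widehat\varphi_k(1-p)=\widehat U(p)/\widehat A(p),\qquad\re p=1/2,
\]
defines a real function with $\int\varphi_k^2\dd u\le CJ^\gamma$. Parseval's formula and Mellin inversion give $\int\varphi_k(u)A(wu)\dd u=U(w)$ for $w>0$. Since $M$ is bounded, the claim follows.

For $\zeta\ge1$ we have $0\le(\zeta-1)/(\zeta+1)\le1-1/\zeta$. By \eqref{rescaled}, \eqref{dominate} and dominated convergence,
\[
J^{i/\kappa}S_i(W_k)\longrightarrow s_{ik}:=\frac1\kappa\int_0^\infty e^{-2/\xi}(1+\xi)^{-k}\xi^{-i/\kappa}\frac{\dd\xi}\xi\in(0,\infty).
\]
Using $\varphi_1$ in \eqref{dual} gives $V_J\le CJ^\gamma$.

For the second bound, take $\varphi=S_0(W_1)\varphi_2-S_0(W_2)\varphi_1$. Then $\|\varphi\|^2\le CJ^\gamma$, $S_0(W)=0$, and
\[
J^{1/\kappa}S_1(W)\longrightarrow s_{01}s_{12}-s_{02}s_{11}.
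\]
The limit is $s_{01}^2$ times the covariance of $(1+\xi)^{-1}$ and $\xi^{-1/\kappa}$ under the probability measure proportional to $e^{-2/\xi}(1+\xi)^{-1}\xi^{-1}\dd\xi$. Both functions are strictly decreasing, so the covariance is positive. Hence $V_J^*\le CJ^{\gamma+2/\kappa}$.
\end{proof}

\begin{corollary}\label{infinite}
Every sequence of estimators has $\mathcal R(\hat\beta)=\infty$ in each of the following cases.
\begin{enumerate}
\item[\emph{(a)}] $T>1$ is fixed. This remains true if we require $h=1$ on $(1,\infty)$.
\item[\emph{(b)}] $T\to\infty$ and $T^\rho=o(\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mu=\lim1/\log T$. By Theorem \ref{growth}, first $\ell_0$ and then $\ell_*$ lie in the closed span of $\{\ell_j:j\ge1\}$. Given $\nu>0$, choose $J$ and $d_1,\dots,d_J$ such that $\|\mu\ell_*-\ell_0+\sum_jd_j\ell_j\|<\nu$.

Use \eqref{unscale} and \eqref{choice} with $\eps=n^{-1/2}$, but now with a fixed $\eta\le\beta/(4J+8)$. Take $\eta$ so small that the error in Proposition \ref{dqm}(b) is at most $\nu|t|$, and in case (a) take $\eta\le1/T$. Then $h=1$ outside $[\eta T/2,\eta T]$, and $\sup|h-1|=O(\eps)$. Since $\eps T^\rho\to0$ in both cases, $\theta\in\Theta$ for large $n$. Now \eqref{LAM} applies with $\|\ell\|<2\nu$, so $\mathcal R(\hat\beta)\ge(2\nu)^{-2}$. Let $\nu\downarrow0$.
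\end{proof}

\section{Estimators Approaching the Lower Bound}\label{sec4}

In this section we assume that
\begin{equation}\label{regime}
\frac{\log n}{\log T}\to2a,\qquad 0<a<\rho,\qquad a+\beta\notin\mathbb N,\qquad J=\lfloor a+\beta\rfloor .
\end{equation}
After rescaling, a term $s^j$ in $\psi_\theta$ has size about $T^{\beta-j}$. It exceeds the noise level $n^{-1/2}$ precisely when $j\le J$. The next proposition shows that the remaining terms can be ignored. Let $F_\theta$ denote the distribution function of $K$ under $\Prob_\theta$.

\begin{proposition}\label{linear}
Assume \eqref{regime}. Let $\theta=(\alpha,c,h)$ and $\tilde\theta=(\tilde\alpha,\tilde c,\tilde h)$ be sequences in $\Theta^*$ with $\alpha\to\beta$ and $\|F_\theta-F_{\tilde\theta}\|_\infty=O(n^{-1/2})$. Put $\tau=\tau_\theta$, $\tilde\tau=\tau_{\tilde\theta}$, $z_*=\alpha-\tilde\alpha$ and $z_0=\log(\tilde\tau/\tau)$. Then there are $z_1,\dots,z_J$ such that $|z|=O(n^{-1/2})$ and, for each $g\in C_c^\infty(0,\infty)$,
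\begin{equation}\label{expansion}
(\E_\theta-\E_{\tilde\theta})\,g(\delta K/\tilde\tau)=\Bigl\langle g,\ z_*\ell_*+\sum_{j=0}^Jz_j\ell_j\Bigr\rangle+o(n^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Consider a subsequence along which $\tilde\alpha\to\beta'\in B$. Under $\Prob_\theta$, the variables $\delta K/\tau$ and $\delta K/\tilde\tau$ have limit laws with densities $M_\beta$ and $M_{\beta'}$. By convergence of types, $\tilde\tau/\tau$ has a limit $r\in(0,\infty)$. By \eqref{moments}, $\Gamma(1+\beta'p)=r^p\Gamma(1+\beta p)$ for all $p>0$, and Stirling's formula forces $\beta'=\beta$ and $r=1$. Hence $z_*,z_0\to0$ along the whole sequence.

Choose $\lambda$ with $a+\beta<\lambda<\min(J+1,\beta+\rho)$. For $\re w\ge0$, the function $1-e^{-w}$ differs from its Taylor polynomial of degree $J$ by at most $C|w|^\lambda$. For $p\in\{1,\dots,J\}\cup\{\lambda\}$, the integrals $\int y^p|h-1|\pi_\alpha\dd y$ are bounded uniformly over members of $\Theta^*$ with $\alpha$ near $\beta$. Thus
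\[
\psi_\theta(s)=cs^\alpha+\sum_{j=1}^Jm_j(\theta)s^j+O(|s|^\lambda),\qquad\re s\ge0,
\]
with bounded real coefficients $m_j(\theta)$, and likewise for $\tilde\theta$.

Let $\Psi(s)=\tilde\tau\psi_\theta(s/T)$, $\tilde\Psi(s)=\tilde\tau\psi_{\tilde\theta}(s/T)$ and $z_j=\tilde\tau T^{-j}(m_j(\theta)-m_j(\tilde\theta))$. Since $\tilde\tau T^{-\lambda}=T^{\beta-\lambda+o(1)}=o(n^{-1/2})$, we have, uniformly on $\re s=1$,
\begin{equation}\label{difference}
\Psi-\tilde\Psi=z_*s^\beta\log s+z_0s^\beta+\sum_{j=1}^Jz_js^j+o(|z|+n^{-1/2})\,|s|^{J+1}.
\end{equation}

Put $u_k=k\delta/\tilde\tau$ and $\Delta_k=g(u_k)-g(u_{k-1})$. Summation by parts shows that the left side of \eqref{expansion} equals $\sum_{k\ge1}\Delta_k\,(\Prob_\theta-\Prob_{\tilde\theta})(K\ge k)$. In particular, it is $O(n^{-1/2})$. By \eqref{inversion}, it also equals $Q_n(\Psi-\tilde\Psi)$, where
\[
Q_n(F)=-\sum_{k\ge1}\frac{\Delta_ku_k}{2\pi i}\int_{\re s=1}\int_0^1e^{s-u_k(v\Psi+(1-v)\tilde\Psi)}\dd v\ F(s)\frac{\dd s}s .
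\]
For large $n$, only the $u_k$ in a fixed compact subset of $(0,\infty)$ contribute, and their spacing tends to zero. On $\re s=1$, both $\Psi$ and $\tilde\Psi$ converge pointwise to $s^\beta$ and have real part at least $|s|^{\min B}/C$. Consequently $|Q_n(F)|\le C\sup_{\re s=1}|F(s)|/|s|^{J+1}$. Moreover, for $F$ equal to $s^\beta\log s$, $s^\beta$ or $s^j$, dominated convergence gives
\begin{equation}\label{pairing}
Q_n(F)\longrightarrow-\int_0^\infty g'(u)\,\frac u{2\pi i}\int_{\re s=1}e^{s-us^\beta}F(s)\frac{\dd s}s\dd u=\langle g,\ell[F]\rangle .
\end{equation}
With \eqref{difference}, this proves \eqref{expansion} with the error $o(|z|+n^{-1/2})$.

By Proposition \ref{analytic}(b), there are $J+2$ functions in $C_c^\infty(0,\infty)$ whose matrix of inner products with $\ell_*,\ell_0,\dots,\ell_J$ is invertible. Applying the expansion to them gives $|z|\le O(n^{-1/2})+o(|z|)$, which completes the proof.
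\end{proof}

We now construct the estimators, starting with the case of known scale. Fix linearly independent $g_1,g_2,\ldots\in C_c^\infty(0,\infty)$ whose span is dense in $L^2(\mathrm du)$, and hence in $H$. Fix $N\ge1$.

Let $\hat F$ be the empirical distribution function of the counts. Enumerate a countable subset of $\Theta$ whose functions $F_\theta$ are dense, in the supremum norm, among those of $\Theta$. Let $\tilde\theta$ be the first member that minimizes $\|F_\theta-\hat F\|_\infty$ to within $n^{-1/2}$, and put $\tilde J=\lfloor\tilde\alpha+\log n/(2\log T)\rfloor$. With the density $M$ and the scores computed at the index $\tilde\alpha$, let $\tilde\varphi$ minimize the variance of $\varphi\in\operatorname{span}\{g_1,\dots,g_N\}$ under $M$ subject to
\begin{equation}\label{constraints}
\langle\varphi,\ell_0\rangle=1,\qquad\langle\varphi,\ell_j\rangle=0\quad(1\le j\le\tilde J).
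\end{equation}
Take $\tilde\varphi=0$ if there is no such $\varphi$. Define
\[
\Xi=\int\tilde\varphi(\delta k/\tilde\tau)\,(\hat F-F_{\tilde\theta})(\mathrm dk),\qquad
\hat\beta^{(N)}=\tilde\alpha-\frac{\Xi}{\log T}.
\]
For unknown scale, replace $\Theta$ by $\Theta^*$, replace \eqref{constraints} by $\langle\varphi,\ell_*\rangle=1$ and $\langle\varphi,\ell_j\rangle=0$ for $0\le j\le\tilde J$, and set $\hat\beta^{*(N)}=\tilde\alpha+\Xi$. Neither estimator uses $\beta$.

\begin{theorem}\label{upper}
Assume \eqref{regime}. For all large $N$, there are numbers $V_{J,N}$ and $V_{J,N}^*$, decreasing to $V_J$ and $V_J^*$ as $N\to\infty$, with the following properties.
\begin{enumerate}
\item[\emph{(a)}] Along every sequence in $\Theta$ with $\alpha\to\beta$, $\sqrt n\log T\,(\hat\beta^{(N)}-\alpha)$ converges in law to $\mathcal N(0,V_{J,N})$.
\item[\emph{(b)}] Along every sequence in $\Theta^*$ with $\alpha\to\beta$, $\sqrt n\,(\hat\beta^{*(N)}-\alpha)$ converges in law to $\mathcal N(0,V_{J,N}^*)$.
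\item[\emph{(c)}] The infima over all sequences of estimators based on the counts are
\[
\inf_{\hat\beta}\mathcal R(\hat\beta)=V_{\lfloor a+\beta\rfloor},\qquad\inf_{\hat\beta}\mathcal R^*(\hat\beta)=V^*_{\lfloor a+\beta\rfloor}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider \eqref{constraints} at the index $\beta$, with $\tilde J=J$. For large $N$, the constraints have full rank on $\operatorname{span}\{g_1,\dots,g_N\}$. The variance is positive definite on this space, so there is a unique minimizer $\varphi$. Let $V_{J,N}$ be its variance. Since the scores have mean zero, the corresponding minimum over $H$ is $V_J$. By density, and because there are finitely many constraints, $V_{J,N}\downarrow V_J$. The covariances of the $g_i$ and the inner products \eqref{pairing} are continuous in the index. Hence the coefficients of the minimizer are continuous at $\beta$.

Write $\sqrt n(\hat F-F_\theta)=\mathbb U_n\circ F_\theta$, where $\mathbb U_n$ is a uniform empirical process. By Donsker's theorem and almost sure representation, we may assume that $\mathbb U_n$ converges uniformly a.s.\ to a Brownian bridge $\mathbb B$. Since
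\[
\|F_{\tilde\theta}-F_\theta\|_\infty\le2\|\hat F-F_\theta\|_\infty+n^{-1/2},
\]
Proposition \ref{linear} applies to almost every realization. In particular, $\tilde\alpha\to\beta$, $\tilde\tau/\tau\to1$, eventually $\tilde J=J$, and the coefficients of $\tilde\varphi$ converge to those of $\varphi$.

Since $c=\tilde c=1$, we have $z_0=(\tilde\alpha-\alpha)\log T$ and $z_*=-z_0/\log T=o(n^{-1/2})$. By \eqref{expansion} and \eqref{constraints},
\[
\int\tilde\varphi(\delta k/\tilde\tau)\,(F_\theta-F_{\tilde\theta})(\mathrm dk)=(\tilde\alpha-\alpha)\log T+o(n^{-1/2}).
\]
Substitute this into the definition of $\hat\beta^{(N)}$ and integrate by parts:
\begin{align*}
\sqrt n\log T\,(\hat\beta^{(N)}-\alpha)&=\int_0^\infty\mathbb U_n\bigl(F_\theta(\tilde\tau u/\delta)\bigr)\tilde\varphi'(u)\dd u+o(1)\\
&\longrightarrow\int_0^\infty\mathbb B\Bigl(\int_0^uM\Bigr)\varphi'(u)\dd u .
\end{align*}
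The limit is centered normal with variance $V_{J,N}$.

(b) The constraints now give $\int\tilde\varphi(\delta k/\tilde\tau)(F_\theta-F_{\tilde\theta})(\mathrm dk)=\alpha-\tilde\alpha+o(n^{-1/2})$. The rest of the argument is the same.

(c) Choosing a diagonal sequence of nearly worst parameters, (a) and (b) give $\mathcal R(\hat\beta^{(N)})=V_{J,N}$ and $\mathcal R^*(\hat\beta^{*(N)})=V_{J,N}^*$. Let $N\to\infty$. The reverse inequalities follow from Theorem \ref{lower}, since $J-\beta<a$ and $a>0$.
\end{proof}

\begin{remark}
\textbf{(Scope)} We do not determine the constants in the boundary cases $a+\beta\in\mathbb N$ and $a=\rho$. The estimators above serve to show that the lower bounds are sharp. Their first step searches an infinite-dimensional class, and we make no claim about its computational cost.
\end{remark}

\section{Numerical Comparison to the Method of Moments}\label{sec5}

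For $\beta=1/2$, the constants $V_J$ have a closed form, which can be compared with \eqref{KKbound}.

\begin{proposition}
Let $\beta=1/2$ and $c_k=4^{-k}\binom{2k}k$. Then
\[
\frac1{V_J}=2-\frac2\pi\left[\sum_{k=0}^J\frac{(2k+1)c_k}{(2k-1)^2}-c_J^2\Bigl(\sum_{k=0}^J\frac{c_k}{2k+1}\Bigr)^{-1}\right].
\]
\end{proposition}

\begin{proof}
Here $M(u)=\pi^{-1/2}e^{-u^2/4}$ is the density of $\sqrt2|Z|$, and $\ell_0(u)=1-u^2/2$. By \eqref{scores}, $\ell_j$ is an odd polynomial of degree at most $2j+1$ for $j\ge1$. By Proposition \ref{analytic}(b) and a dimension count, $\ell_1,\dots,\ell_J$ span the odd polynomials of degree at most $2J+1$ that have mean zero under $M$.

Extend all functions oddly to $\mathbb R$. Then $\ell_0$ becomes $(1-Z^2)\operatorname{sgn}Z$, which has squared norm $2$, and the mean zero condition becomes orthogonality to $\operatorname{sgn}Z$. Let $a_k$ and $b_k$ be the coefficients of $\operatorname{sgn}Z$ and $(1-Z^2)\operatorname{sgn}Z$ on the orthonormal Hermite polynomial of degree $2k+1$. Gaussian integration by parts gives
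\[
a_k^2=\frac2\pi\,\frac{c_k}{2k+1},\qquad b_k=\frac{2k+1}{2k-1}\,a_k .
\]
The projection of $\ell_0$ has squared norm $\sum b_k^2-(\sum a_kb_k)^2/\sum a_k^2$, with sums over $0\le k\le J$. It remains to use the identity $\sum_{k=0}^Jc_k/(2k-1)=-c_J$, which follows by induction.
\end{proof}

The first values are as follows. Each column applies when $\rho>a$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$2a=\lim\log n/\log T$ & $(0,1)$ & $(1,3)$ & $(3,5)$ & $(5,7)$ & $(7,9)$\\ \hline
$J$ & 0 & 1 & 2 & 3 & 4\\ \hline
$V_J$ & 0.500 & 1.835 & 2.874 & 3.725 & 4.458\\ \hline
\end{tabular}
\end{center}
At $\beta=1/2$, the constant in \eqref{KKbound} is $2$. For $2a<1$ it can be improved by a factor of four, and no more. At the first step, the best constant more than triples. For $2a>3$, no estimator based on the counts has local asymptotic risk as small as $2$ over $\Theta$. This does not contradict \cite{KK}, where the bound concerns the variance under an exactly stable subordinator. It shows that an estimator with such a small variance throughout $\Theta$ must pay the difference in bias.

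\begin{remark}
\textbf{(Location of the first step)} The first step occurs at $n=T^{2(1-\beta)}$, which is a small sample size when $\beta$ is close to $1$. The simulation design $T=10^4$, $n=3000$ in \cite{KK} corresponds to $a\approx0.43$ and lies beyond the first step for $\beta>0.57$. The market data there, with $T=23400$ and $n=44$, correspond to $a\approx0.19$ and lie beyond it for $\beta>0.82$. Since our results are asymptotic, these figures are only indicative.
\end{remark}

\end{document}
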